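\documentclass{article}
\usepackage[a4paper,total={6in,8in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Core}{\mathrm{Core}}
\newcommand{\supp}{\mathrm{supp}}

\title{The Horizon--Gap Tradeoff in Learning the Procedural Core}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a multi-agent bandit with $N$ agents and $K$ arms, a policy is in the procedural core if no coalition can use its share of the probability to improve its members' representation. For each $\gamma\in(0,1)$, an algorithm of Caiata, Blair and Larson leaves this core in $O_\gamma(T^\gamma+(K\ln(NKT)/\Delta^2)^{1/\gamma})$ of $T$ rounds, where $\Delta$ is the unknown gap between favourite and other arms, and favourites may be tied. We show that this bound is nearly optimal for every fixed $\gamma$: the factor $\ln(NKT)$ can be replaced by $\ln N$, and for small gaps the second term can then be improved only by a constant. We also determine that constant. If the first term is exactly $T^\gamma$, the best second term is $((\frac12+o(1))(K-1)\ln N/\Delta^2)^{1/\gamma}$, where first $\Delta\to0$ and then $N\to\infty$ with $\ln K=o(\ln N)$. Finally, among learners with a guarantee of this form, the best regret on each Bernoulli instance is bounded, of order $\ln T$, or of order $T^\gamma$. The favourite sets alone decide which case holds, and one algorithm attains all three rates.
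\end{abstract}

\section{Introduction}

A group that settles on a common choice often relies on some of its members being indifferent. If one member wants the first option and another likes both equally, choosing the first represents everyone. If the second member has even a slight preference for the other option, the same choice leaves that member without a voice. A group that learns preferences from experience can tell these situations apart only by departing from the common choice.

Caiata, Blair and Larson \cite{cbl} formalize equal voice in multi-agent multi-armed bandits (MA-MABs). They measure an agent's representation by the probability placed on that agent's favourite arms, and they call a policy stable, or in the \emph{procedural core}, if no coalition can improve its representation on its own. Their algorithm explores at rate $t^{\gamma-1}$ and, for fixed $\gamma\in(0,1)$, has regret
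\begin{equation}\label{eq:source}
O\Bigl(T^\gamma+\bigl(K\ln(NKT)/\Delta^2\bigr)^{1/\gamma}\Bigr).
\end{equation}
Their proof bounds the number of rounds in which the policy played lies outside the procedural core, and this is the quantity we study. Gap-dependent bandit bounds are usually logarithmic in $T$, so one might blame both terms of \eqref{eq:source} on the exploration schedule. We show that the problem itself forces them. Our contributions are:

\begin{itemize}
\item An algorithm with regret $O_\gamma(T^\gamma+(K\ln N/\Delta^2)^{1/\gamma})$ (Theorem~\ref{thm:upper}).
\item A matching lower bound. Any guarantee of the form $AT^\gamma+B(\Delta)$ has $B(\Delta)=\Omega_\gamma((K\ln N/(A\Delta^2))^{1/\gamma})$ for small $\Delta$. No guarantee is both polylogarithmic in $T$ and polynomial in $1/\Delta$, even for two agents and two arms (Theorem~\ref{thm:lower} and Corollary~\ref{cor:lower}).
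\item The sharp constant. For $A=1$, the least value of $\limsup_{\Delta\to0}\Delta^2B(\Delta)^\gamma$ is $(\frac12+o(1))(K-1)\ln N$ as $N\to\infty$ with $\ln K=o(\ln N)$ (Theorem~\ref{thm:sharp}).
\item A classification of Bernoulli instances. Among learners with regret $O(T^\gamma+\Delta^{-2/\gamma})$, the rate $T^\gamma$ is unavoidable exactly when some arm is an agent's favourite but is used by no core policy. On other instances the optimal regret is logarithmic or bounded (Theorem~\ref{thm:classes}).
\end{itemize}

\noindent{\bf Related Work}

With known means, the procedural core is the core of a budget division problem with dichotomous preferences, and it contains the maximizers of Nash welfare \cite{fain,abm,cbl}. To our knowledge, \eqref{eq:source} is the best published bound for learning it, and no lower bound has been published.

Ties are known to cause difficulty in other bandit problems. The closest result is due to Xu \cite{xu}, who studies balanced sampling from a Pareto set. At an instance where an arbitrarily small perturbation enlarges that set, every uniformly fair policy has unfairness $\omega(\ln T/T)$. Our hard instances have the same kind of discontinuity. For the procedural core we determine its exact price, including the dependence on arms and agents, and identify the instances that pay it. Lin, Mauras, Merlis and Perchet \cite{lin} prove a tradeoff between strict and tied preferences in matching markets. Liu and Sellke \cite{liu} characterize the attainable gap-dependent guarantees for players who cannot communicate. Bubeck, Munos and Stoltz \cite{bms} show that low cumulative regret limits the accuracy of identification.

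Several of our tools are standard. Forced exploration up to a quota appears in \cite{gk}, and sampling both sides of a doubtful comparison is the idea behind LUCB \cite{lucb}. The lower bounds use changes of measure \cite{lr,ls} and the truncated second-moment method from sparse detection \cite{is}.

\section{Multi-Agent Multi-Armed Bandits}

There are $N\ge2$ agents and $K\ge2$ arms. Each arm has a sequence of i.i.d.\ reward vectors in $[0,1]^N$, and the sequences of different arms are independent. Agent $i$'s mean reward from arm $k$ is $\mu_{i,k}$. We write $g_{i,k}=\max_j\mu_{i,j}-\mu_{i,k}$, and $F_i=\{k:g_{i,k}=0\}$ is agent $i$'s set of \emph{favourite} arms. For $\Delta\in(0,1]$, an instance is \emph{$\Delta$-separated} if every nonzero $g_{i,k}$ is at least $\Delta$. It is \emph{Bernoulli} if all rewards are independent Bernoulli variables with means in $(0,1)$.

A \emph{policy} is a distribution $P=(p_1,\dots,p_K)$ over arms, and $e_k$ is the point mass on arm $k$. A \emph{learner} knows $N$ and $K$, but neither $T$ nor $\Delta$. In round $t$ it chooses a policy $P_t=(p_{t,k})_k$, possibly at random, pulls an arm $k_t\sim P_t$, and sees that arm's next reward vector. Let $n_k^t$ be the number of pulls of arm $k$ before round $t$. Let $\bar\mu_{i,k}(m)$ be the average of agent $i$'s first $m$ rewards from arm $k$.

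We use Hoeffding's inequality in its maximal form, which follows by applying Ville's inequality to the usual exponential supermartingale. For $x,h>0$,
\begin{equation}\label{eq:hoeffding}
\Pr\bigl(\exists\, m\ge h:\ \bar\mu_{i,k}(m)-\mu_{i,k}\ge x\bigr)\le e^{-2hx^2},
\end{equation}
and the same bound holds for downward deviations.

\section{The Procedural Core in Multi-Agent Bandits}

\begin{definition}[Procedural Core \cite{cbl}]
Let $G=(G_1,\dots,G_N)$ be a profile of nonempty sets of arms. Agent $i$'s decision share under $P$ is $\beta_i(P)=\sum_{k\in G_i}p_k$. A coalition $C\subseteq[N]$ blocks $P$ if some policy $P'$ has $\frac{|C|}{N}\beta_i(P')\ge\beta_i(P)$ for all $i\in C$, strictly for at least one. The set of unblocked policies is $\Core(G)$.
\end{definition}

The core is nonempty, because it contains every maximizer of $\prod_i\beta_i(P)$ \cite[Theorem 4]{cbl}.

\begin{definition}[Core Regret]
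The core regret is $R(T)=\E\,|\{t\le T:P_t\notin\Core(F)\}|$.
\end{definition}

The regret defined in \cite{cbl} counts the rounds in which some estimated favourite set is wrong. That count ignores what is played, so round-robin sampling makes it logarithmic, and our lower bounds do not apply to it. However, the proof of \eqref{eq:source} also charges every exploration round, which is the origin of the term $T^\gamma$. In each uncharged round their algorithm maximizes $\prod_i\beta_i$ for the true profile. Thus \eqref{eq:source} bounds the number of rounds outside the core. It is stated with high probability, and the failure probabilities in its proof are small enough to give it in expectation as well.

\begin{definition}[Types of Arms]
An arm is \emph{active} if some policy in $\Core(F)$ gives it positive probability. It is \emph{dormant} if it is some agent's favourite but is not active. It is \emph{unwanted} if it is nobody's favourite.
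\end{definition}

\subsection{Illustrative Example}\label{sec:example}

Let $\mu^0$ be the Bernoulli instance with $\mu_{1,1}=\frac34$ and all other means $\frac12$. For $i,k\ge2$ and $\Delta\le\frac14$, obtain $\mu^{i,k}$ from it by raising entry $(i,k)$ to $\frac12+\Delta$. For $N=K=2$,
\[
\mu^0=\begin{bmatrix}3/4&1/2\\1/2&1/2\end{bmatrix},\qquad
\mu^{2,2}=\begin{bmatrix}3/4&1/2\\1/2&1/2+\Delta\end{bmatrix}.
\]
The instance $\mu^0$ is $\frac14$-separated. The policy $e_1$ gives everyone decision share $1$, so the grand coalition blocks every other policy, and arms $2,\dots,K$ are dormant. The instance $\mu^{i,k}$ is $\Delta$-separated, and there $e_1$ gives agent $i$ decision share $0$. Only pulls of arm $k$ distinguish the two instances.

\subsection{Basic Properties}

\begin{lemma}\label{lem:core}
Let $G$ be a profile.
\begin{enumerate}
\item[(a)] Every $P\in\Core(G)$ has $\beta_i(P)\ge1/N$ for all $i$, and $\supp P\subseteq\bigcup_iG_i$.
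\item[(b)] If $P\in\Core(G)$ and $G_i\cap\supp P\subseteq F_i\subseteq G_i$ for all $i$, then $P\in\Core(F)$.
\item[(c)] For each arm $k$ there is a policy $\pi(G,k)\in\Core(G)$ that uses at most $N+1$ arms, and that uses $k$ if any policy in $\Core(G)$ does.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) An agent with share below $1/N$ blocks alone. If $P$ has mass outside $\bigcup_iG_i$, the grand coalition blocks by moving it into $G_1$.

(b) Replacing $G$ by $F$ preserves the shares of $P$ and does not increase those of any deviation. So a coalition that blocks under $F$ also blocks under $G$.

(c) Take a core policy $P$, with $p_k>0$ if possible. The policies with the same shares as $P$ all lie in the core. They form a polytope defined by nonnegativity and $N+1$ equations. Take a vertex that maximizes the $k$th coordinate.
\end{proof}

\section{Learning the Procedural Core}

\subsection{Learning Algorithm}

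Algorithm~\ref{alg} keeps the estimated favourite sets of \cite{cbl} and changes how arms are explored. It has parameters $\gamma\in(0,1)$ and $a\in(0,1]$, and uses
\[
h_t=at^\gamma,\qquad \lambda=2+\sqrt{\ln N},\qquad \theta_t=\frac{\lambda}{\sqrt{2h_t}},\qquad q_t=\gamma t^{\gamma-1}.
\]
The quota $h_t$ need only supply enough samples to suggest that an apparent tie is false. An \emph{audit} then samples at full speed until the suspicion is confirmed or disappears, which removes $\ln T$ from the second term of \eqref{eq:source}. Occasional \emph{spot checks} of the arms in use remove $\ln K$.

\begin{algorithm}[ht]
\caption{Learning the Procedural Core with Audits}\label{alg}
\begin{algorithmic}[1]
\STATE Pull each arm once
\FOR{$t=K+1,K+2,\dots$}
\STATE $\hat\mu_{i,k}\gets\bar\mu_{i,k}(n_k^t)$ and $z_k\gets\sqrt{2\ln(NKt)/n_k^t}$ for all $i,k$
\STATE $j_i\gets\arg\max_j\hat\mu_{i,j}$ and $\hat g_{i,k}\gets\hat\mu_{i,j_i}-\hat\mu_{i,k}$ for all $i,k$
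\STATE $\hat F_i\gets\{k:\hat g_{i,k}\le z_k+z_{j_i}\}$; the arms in $\bigcup_i\hat F_i$ are the \emph{candidates}
\STATE $\ell\gets$ a least-pulled candidate, and $\zeta\gets z_\ell$
\STATE $Q\gets\pi(\hat F,r)$, where $r\in[K]$ and $r\equiv t\pmod K$
\IF{$n_\ell^t<h_t$}
\STATE Play $e_\ell$ \hfill (\emph{quota round})
\ELSIF{$\theta_t<\hat g_{i,k}\le6\zeta$ for some agent $i$ and some $k\in\supp Q$}
\STATE Play $\frac13(e_\ell+e_{j_i}+e_k)$ for the first such pair \hfill (\emph{audit round})
\ELSE
\STATE $S\gets\{k\in\supp Q:n_k^t<Kh_t\}$ \hfill (\emph{regular round})
\STATE If $S\ne\emptyset$, with probability $q_t$ play uniformly on $S$ \hfill (\emph{spot check})
\STATE If no spot check is made, play $Q$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

Ties in the choice of $j_i$ and $\ell$ are broken by index. We treat the finitely many policies $\pi(G,k)$ as fixed in advance and make no claim about running time.

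\subsection{Regret Analysis}

Fix a $\Delta$-separated instance and put $u_t=128\ln(NKt)/\Delta^2$. Fix a favourite arm $f_i\in F_i$ for each agent. If arm $k$ is not everyone's favourite, its \emph{witness} $w(k)$ is a fixed agent with the smallest positive $g_{i,k}$.

A round $t>K$ is \emph{clean} if $|\hat\mu_{i,k}-\mu_{i,k}|\le z_k$ for all $i,k$. By Hoeffding's inequality and a union bound over $i$, $k$ and $n_k^t$, round $t$ fails to be clean with probability at most $2/(NKt)^3$. A \emph{miss} is a clean regular round with $Q\notin\Core(F)$.

We bound exploration and misses separately. Both bounds rest on the following description of a clean round.

\begin{lemma}\label{lem:clean}
In a clean round $t$:
\begin{enumerate}
\item[(a)] $F_i\subseteq\hat F_i$, and $|\hat g_{i,k}-g_{i,k}|\le2\zeta$, for every agent $i$ and candidate $k$.
\item[(b)] If $n_\ell^t>u_t$, then $\hat F=F$, and an audited pair $(i,k)$ has $j_i,k\in F_i$.
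\item[(c)] If the round is a miss, then some $k\in\supp Q$ and its witness $i=w(k)$ satisfy $n_k^t,n_{f_i}^t\ge h_t$ and
\begin{equation}\label{eq:miss}
(\mu_{i,f_i}-\hat\mu_{i,f_i})+(\hat\mu_{i,k}-\mu_{i,k})\ge\Delta-\theta_t.
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
(a) For $k\in F_i$ we have $\hat g_{i,k}\le\mu_{i,j_i}-\mu_{i,k}+z_{j_i}+z_k\le z_{j_i}+z_k$. So $f_i$ and $j_i$ are both candidates. Every candidate has radius at most $\zeta$. Hence $\hat\mu_{i,j_i}$ is within $\zeta$ of $\max_j\mu_{i,j}$, and the second claim follows.

(b) Here $\zeta<\Delta/8$. By (a), a candidate $k$ with $\hat g_{i,k}\le6\zeta$ has $g_{i,k}<\Delta$, so $k\in F_i$. This covers every arm of $\hat F_i$. It also covers the audited arm, since $\supp Q$ consists of candidates by Lemma~\ref{lem:core}(a).

(c) By Lemma~\ref{lem:core}(b), some $k\in\supp Q$ lies in $\hat F_{i'}\setminus F_{i'}$ for some $i'$. Then $0<g_{i',k}\le4\zeta$. So $i=w(k)$ has $\Delta\le g_{i,k}\le4\zeta$, and $\hat g_{i,k}\le6\zeta$. As there is no audit, $\hat\mu_{i,f_i}-\hat\mu_{i,k}\le\hat g_{i,k}\le\theta_t$, which gives \eqref{eq:miss}. Both arms are candidates, so both have met the quota.
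\end{proof}

The next lemma turns a bound on the number of inaccurate sample means into a bound on the number of rounds they affect.

\begin{lemma}[Charging]\label{lem:charge}
Suppose each pair $(k,m)$ is \emph{marked} or not according to the first $m$ reward vectors of arm $k$, and let $v_m>0$ be weights. Let $\mathcal A_t$ be an event determined before round $t$. Suppose that on $\mathcal A_t$ some arm $k$, with $(k,n_k^t)$ marked, is pulled with conditional probability at least $1/v_{n_k^t}$. Then
\[
\sum_t\Pr(\mathcal A_t)\le\sum_{k,m}v_m\Pr\bigl((k,m)\text{ is marked}\bigr).
\]
\end{lemma}
\begin{proof}
Conditioning on the past gives $\Pr(\mathcal A_t)\le\E\sum_{k,m}v_m\mathbf 1\{(k,m)\text{ marked},\,n_k^t=m,\,k_t=k\}$. For each $(k,m)$, at most one round has $n_k^t=m$ and $k_t=k$.
\end{proof}

We apply it first to show that false alarms cost only a constant multiple of the quota.

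\begin{lemma}\label{lem:explore}
The expected number of rounds up to $T$ that are initial rounds, unclean rounds, quota rounds, audits or spot checks is at most $(13Ka+1)T^\gamma+386K\ln(NKT)/\Delta^2$.
\end{lemma}
\begin{proof}
Initial and unclean rounds contribute at most $K+1\le2K\ln(NKT)/\Delta^2$. Quota rounds contribute at most $Kh_T$, and spot checks at most $\sum_{t\le T}q_t\le T^\gamma$.

Consider a clean audit. By Lemma~\ref{lem:clean}(b), either $n_\ell^t\le u_T$ or $\mu_{i,j_i}=\mu_{i,k}$. In the second case one of these two means is estimated with error above $\theta_t/2\ge\theta_T/2$. Mark $(k,m)$ if $m\le u_T$ or $\max_i|\bar\mu_{i,k}(m)-\mu_{i,k}|>\theta_T/2$. For each arm, the expected number of marks is at most
\[
u_T+\int_0^\infty\min\{1,2Ne^{-m\theta_T^2/2}\}\,dm=u_T+\frac{4h_T\ln(2eN)}{\lambda^2}\le u_T+4h_T.
\]
Lemma~\ref{lem:charge} with $v_m=3$ bounds the clean audits by $3Ku_T+12Kh_T$.
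\end{proof}

Every other round outside the core is a miss, so it remains to count misses.

\begin{lemma}\label{lem:miss}
If $a=1/K$, the expected total number of misses is at most $(304K(\ln N+1/\gamma)/\Delta^2)^{1/\gamma}$.
\end{lemma}
\begin{proof}
Write $b=1/\gamma$ and $x_t=h_t\Delta^2$. At most $(32K\lambda^2/\Delta^2)^b$ rounds have $x_t<32\lambda^2$. In the other rounds $\theta_t\le\Delta/8$, so in a miss one of the two terms of \eqref{eq:miss} is at least $\Delta/4$. We will use that $(N+1)e^{-x/8}\le e^{-x/16}$ for $x\ge32\lambda^2$.

By \eqref{eq:hoeffding}, the first term is this large with probability at most $Ne^{-x_t/8}$. The probability that the second is this large and $n_k^t\ge Kh_t$ is at most $Ke^{-Kx_t/8}\le e^{-x_t/8}$. These two cases contribute at most
\[
\sum_{t\ge1}e^{-x_t/16}\le\Gamma(1+b)(16K/\Delta^2)^b\le(16Kb/\Delta^2)^b.
\]

In the remaining case $k\in S$. Mark $(k,m)$ if $k$ has a witness, $m\Delta^2\ge32\lambda^2$, and $\bar\mu_{w(k),k}(m)\ge\mu_{w(k),k}+\Delta/4$. For $m=n_k^t\ge h_t$, the pair $(k,m)$ is marked and $t^\gamma\le Km$. A spot check pulls $k$ with probability at least $q_t/(N+1)\ge1/v_m$, where $v_m=(N+1)b(Km)^{b-1}$. Put $c=\Delta^2/32$. By Lemma~\ref{lem:charge}, this case contributes at most
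\[
K\sum_{m\ge32\lambda^2/\Delta^2}v_me^{-m\Delta^2/8}\le bK^b\sum_{m\ge1}m^{b-1}e^{-2cm}\le(32Kb/\Delta^2)^b,
\]
since $m^{b-1}e^{-cm}\le(b/c)^{b-1}$ and $\sum_{m\ge1}e^{-cm}\le1/c$.

As $b\ge1$, the three contributions sum to at most $(K(32\lambda^2+48b)/\Delta^2)^b$. Finally, $\lambda^2\le8+2\ln N$.
\end{proof}

Together, the last two lemmas give the worst-case guarantee.

\begin{theorem}\label{thm:upper}
With $a=1/K$, on every $\Delta$-separated instance and for every $T\ge1$, Algorithm~\ref{alg} has
\[
R(T)\le14T^\gamma+\frac{386K\ln(NKT)}{\Delta^2}+\left(\frac{304K(\ln N+1/\gamma)}{\Delta^2}\right)^{1/\gamma}.
\]
In particular, $R(T)=O_\gamma\bigl(T^\gamma+(K\ln N/\Delta^2)^{1/\gamma}\bigr)$.
\end{theorem}
\begin{proof}
Add the bounds of Lemmas~\ref{lem:explore} and~\ref{lem:miss}. To absorb the middle term, put $x=K/\Delta^2\ge K$. Then $\gamma x\ln T\le T^\gamma+x\ln x$ and $x\ln K\le x\ln x=O_\gamma(x^{1/\gamma})$.
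\end{proof}

\subsection{Long-Run Behaviour}

Once the favourite sets are known, playing in the core samples the active arms for free. Only the other arms continue to cost anything. In the next lemma and its proof, hidden constants depend only on $N,K,\gamma,a$. Let $\rho$ be the minimum of $\frac13$ and all positive entries of all the policies $\pi(G,k)$.

\begin{lemma}\label{lem:late}
There is a time $t_1=O((\Delta^{-2}\ln(2/\Delta))^{1/\gamma})$ with the following property. On every $\Delta$-separated instance with $d$ dormant and $d'$ unwanted arms, the expected number of rounds in $[t_1,T]$ outside the core is at most
\[
(1+\varepsilon_N)\,d\,h_T+d'u_T+O(1),\qquad\text{where }\varepsilon_N=3e^{-2\sqrt{\ln N}}.
\]
\end{lemma}
\begin{proof}
Let $M_t=t^{(1+\gamma)/2}$. Choose $t_1>2K$ of the stated order so that $h_s>u_s$ for all $s\ge t_1/2$, and $M_t\ge36Kh_t\ln(NKt)$ for all $t\ge t_1$. By Lemma~\ref{lem:clean}(b), every clean round $s\ge t_1/2$ that is not a quota round has $\hat F=F$.

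Call a round $t\ge t_1$ \emph{settled} if it is clean and every active arm has $n_k^t>M_t$. We first show that the expected number of unsettled rounds $t\ge t_1$ is $O(1)$. Fix $t$ and an active arm $k$. Call a pull \emph{low} if the pulled arm had count at most $M_t$. For $s\in[t/2,t)$ with $s\equiv k\pmod K$, let $X_s$ indicate that round $s$ is unclean, or $n_k^s>M_t$, or the pull in round $s$ is low.

Given the past, $X_s=1$ with probability at least $\rho$. To see this, suppose that round $s$ is clean and $n_k^s\le M_t$. Quota rounds and spot checks always make low pulls. In an audit, $6\zeta>\theta_s$ gives $n_\ell^s<144h_s\ln(NKs)/\lambda^2\le M_t$, and $\ell$ is pulled with probability at least $\frac13$. Otherwise the algorithm plays $\pi(F,k)$, which pulls $k$ with probability at least $\rho$.

There are $\Omega(t)$ such rounds $s$. If all are clean and $n_k^t\le M_t$, then $\sum_sX_s\le KM_t=o(t)$. By the Azuma--Hoeffding inequality this has probability $O(e^{-\Omega(t)})$. Some round in $[t/2,t]$ is unclean with probability $O(t^{-2})$. So round $t$ is unsettled with probability $O(t^{-2})$, which is summable.

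Now consider a settled round $t\le T$. If it is regular, then $\hat F=F$ and $\supp Q$ consists of active arms. So $S=\emptyset$, and the policy played is in the core.

If it is a quota round, then $\ell$ is not active. Dormant arms account for at most $dh_T$ such rounds. If $\ell$ is unwanted, then $\hat F\ne F$, so $n_\ell^t\le u_T$ by Lemma~\ref{lem:clean}(b). This happens at most $d'u_T$ times.

If it is an audit, then $j_i,k\in F_i$ and $k$ is active. Every active arm has radius at most $1/\sqrt{2h_t}$, so
\[
\hat\mu_{i,j_i}-\mu_{i,j_i}>(\lambda-1)/\sqrt{2h_t}.
\]
Since $\lambda-1>1$, the arm $j_i$ is not active, and so it is dormant. Mark $(j,m)$ if $j$ is dormant and $\max_i(\bar\mu_{i,j}(m)-\mu_{i,j})>(\lambda-1)/\sqrt{2\min\{m,h_T\}}$. Then $(j_i,n_{j_i}^t)$ is marked, because $n_{j_i}^t\ge h_t$. The expected number of marks on a dormant arm is at most
\[
\sum_{m\ge1}Ne^{-(\lambda-1)^2\max\{1,m/h_T\}}\le2h_TNe^{-(\lambda-1)^2}\le h_Te^{-2\sqrt{\ln N}}.
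\]
Lemma~\ref{lem:charge} with $v_m=3$ bounds these audits by $\varepsilon_Ndh_T$.
\end{proof}

\section{Optimality Results}

\subsection{Impossibility Results}

We return to the instances of Section~\ref{sec:example}. Write $\E_0,R_0$ for expectation and regret under $\mu^0$, and $\E_{i,k},R_{i,k}$ under $\mu^{i,k}$. We first limit what $n$ pulls of an arm can reveal when the learner does not know which agent to watch.

\begin{lemma}\label{lem:measure}
Fix $k\ge2$, $\Delta\le\frac14$ and an integer $n\ge0$. Let $Y\in[0,1]$ be a function of $P_t$ and the history before round $t$ that vanishes when $n_k^t>n$. Put $y=\E_0Y$ and $\bar y=\frac1{N-1}\sum_{i\ge2}\E_{i,k}Y$. Then:
\begin{enumerate}
\item[(a)] $\bar y\ge y-\frac12\sqrt{(e^{4n\Delta^2}-1)/(N-1)}$.
\item[(b)] $\bar y\ge y^2e^{-5n\Delta^2}$.
\item[(c)] For $\eta\in(0,1)$, we have $\bar y\ge y-\delta-\sqrt\delta$, where
\[
\delta=(N-1)^{-\eta}\bigl(\tfrac12(1+2\Delta)^{1+\eta}+\tfrac12(1-2\Delta)^{1+\eta}\bigr)^n.
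\]
\end{enumerate}
\end{lemma}
\begin{proof}
The variable $Y$ depends on the rewards of arm $k$ only through the first $n$ vectors. So $\E_{i,k}Y=\E_0[YL_i]$, where $L_i$ is the likelihood ratio of agent $i$'s first $n$ rewards from arm $k$. Under $\mu^0$ the $L_i$ are independent, and each is a product of $n$ independent factors uniform on $\{1-2\Delta,1+2\Delta\}$. Their average $\bar L$ has mean $1$, so $\bar y\ge y-\frac12\E_0|\bar L-1|$.

Part (a) follows from $\mathrm{Var}(\bar L)=((1+4\Delta^2)^n-1)/(N-1)$.

For (b), Cauchy--Schwarz gives $y^2\le\E_0[YL_i]\,\E_0[1/L_i]$, and $\E_0[1/L_i]=(1-4\Delta^2)^{-n}\le e^{5n\Delta^2}$.

For (c), note that $\delta=(N-1)^{-\eta}\E_0L_i^{1+\eta}$. Let $L_i'=L_i\mathbf 1\{L_i\le N-1\}$. Then $\E_0[L_i-L_i']\le\delta$ and $\E_0[(L_i')^2]\le(N-1)\delta$. The average of the $L_i'$ therefore has variance at most $\delta$, and $\E_0|\bar L-1|\le2\delta+\sqrt\delta$.
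\end{proof}

The resulting tradeoff does not depend on charging small violations in full. On $\mu^0$ we measure the loss in the Nash welfare $\prod_i\beta_i(P)=p_1$. On $\mu^{i,k}$ we measure the fraction of agent $i$'s entitlement $1/N$ that is withheld.

\begin{theorem}\label{thm:lower}
Fix a learner, a horizon $T$ and $\Delta\le\frac14$. Let $W=\E_0\sum_{t\le T}(1-p_{t,1})$, so that $W\le R_0(T)$. Then for some $i,k\ge2$,
\[
R_{i,k}(T)\ge\E_{i,k}\sum_{t\le T}\bigl(1-N\beta_i(P_t)\bigr)_+\ge\frac T4\min\bigl\{1,Ne^{-168\Delta^2W/K}\bigr\}-\min\{R_0(T),NW\}.
\]
\end{theorem}
\begin{proof}
The first inequality follows from Lemma~\ref{lem:core}(a). For the second, note that $\beta_i(P_t)=p_{t,k}$ under $\mu^{i,k}$. Set
\[
n=\Bigl\lfloor\frac{4W}{K-1}\Bigr\rfloor,\quad Y_{t,k}=(1-Np_{t,k})_+\mathbf 1\{n_k^t\le n\},\quad r_t=\E_0\min\{1,N(1-p_{t,1})\}.
\]
Then $\sum_{t\le T}r_t\le\min\{R_0(T),NW\}$. Since $\sum_{k\ge2}\E_0n_k^t\le W$, Markov's inequality bounds the average of $\Pr_0(n_k^t>n)$ over $k\ge2$ by $\frac14$. So the average of $\E_0Y_{t,k}$ is at least $\frac34-r_t$.

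Let $x=n\Delta^2\le8\Delta^2W/K$, and let $V_t$ be the average of $\E_{i,k}Y_{t,k}$ over $i,k\ge2$. Suppose that $r_t\le\frac14$. If $x\le\frac1{16}\ln N$, then $e^{4x}-1\le N^{1/4}-1\le(N-1)/4$, and Lemma~\ref{lem:measure}(a) gives $V_t\ge\frac14$. Otherwise, Lemma~\ref{lem:measure}(b) and convexity give $V_t\ge\frac14e^{-5x}\ge\frac14Ne^{-21x}$. Hence
\[
V_t\ge\tfrac14\min\{1,Ne^{-21x}\}-r_t,
\]
and this also holds trivially when $r_t>\frac14$. Sum over $t$ and choose a pair $(i,k)$ that is at least average.
\end{proof}

\begin{corollary}\label{cor:lower}
Fix $N,K\ge2$, and consider guarantees that one learner satisfies for all $T$, all $\Delta$ and all $\Delta$-separated Bernoulli instances.
\begin{enumerate}
\item[(a)] If $R(T)\le AT^\gamma+B(\Delta)$ with $A>0$, $\gamma\in(0,1)$ and $B$ finite, then for all sufficiently small $\Delta$,
\[
B(\Delta)\ge\frac15\left(\frac{K(\ln N+1/\gamma)}{500A\Delta^2}\right)^{1/\gamma}.
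\]
\item[(b)] If $R(T)\le CT^r\Delta^{-2s}$ with $C,r,s>0$, then $r(1+s)\ge1$.
\end{enumerate}
\end{corollary}
\begin{proof}
(a) Take $T=\lfloor(K(\ln N+1/\gamma)/(170A\Delta^2))^{1/\gamma}\rfloor$. For small $\Delta$ we have $W\le R_0(T)\le AT^\gamma+B(\frac14)\le\frac{170}{168}AT^\gamma$. Theorem~\ref{thm:lower} gives $B(\Delta)\ge\frac14e^{-1/\gamma}T-3AT^\gamma$. Now use $T^\gamma=o(T)$ and $170e<500$.

(b) Here $W\le R_0(T)=O(T^r)$. Take $\Delta^2=cT^{-r}$, with $c>0$ so small that the first minimum in Theorem~\ref{thm:lower} equals $1$. Then $T/4=O(T^{r(1+s)})$ as $T\to\infty$.
\end{proof}

Part (a) matches Theorem~\ref{thm:upper}. Part (b) shows, for example, that a guarantee proportional to $T^r/\Delta^2$ needs $r\ge\frac12$.

\subsection{The Sharp Constant}

Fix $\gamma\in(0,1)$. For a learner, now let $B(\Delta)$ be the supremum of $R(T)-T^\gamma$ over all $T\ge0$ and all $\Delta$-separated instances. Define
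\[
\kappa(N,K)=\inf_{\text{learners}}\ \limsup_{\Delta\to0}\ \Delta^2B(\Delta)^\gamma.
\]
Thus $\kappa$ is the best constant in a guarantee $T^\gamma+(\kappa/\Delta^2)^{1/\gamma}$ for small gaps. A learner could favour particular gaps by exploring in bursts, or by testing arms in a random order. To rule out a gain from this, the lower bound averages over all scales of $\Delta$.

\begin{theorem}\label{thm:sharp}
For fixed $\gamma\in(0,1)$, as $N\to\infty$ with $\ln K=o(\ln N)$,
\[
\kappa(N,K)=(1+o(1))\,\frac{(K-1)\ln N}{2}.
\]
\end{theorem}
\begin{proof}
Fix $\eta\in(0,1)$. In each half of the proof, $N$ and $K$ stay fixed until the last step.

\emph{Lower bound.} Suppose that a learner has $\limsup\Delta^2B(\Delta)^\gamma<\kappa'<\infty$. Since $B$ is nonincreasing, $R_0(t)\le t^\gamma+O(1)$. Put
\[
\Delta_n^2=\frac{(1-\eta)\ln N}{2n},\quad c=\frac{2\kappa'}{(1-\eta)\ln N},\quad H=\Bigl(\frac{K-1}{\eta}\Bigr)^{1/\gamma},\quad T_n=\lceil Hn^{1/\gamma}\rceil.
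\]
Then $B(\Delta_n)\le(cn)^{1/\gamma}$ for large $n$. At $\Delta=\Delta_n$, the quantity in Lemma~\ref{lem:measure}(c) satisfies
\[
\delta=(N-1)^{-\eta}\bigl(1+2\eta(1+\eta)\Delta_n^2+O(\Delta_n^4)\bigr)^n\longrightarrow(N-1)^{-\eta}N^{\eta-\eta^3}<2N^{-\eta^3}.
\]
So $\delta+\sqrt\delta\le\xi:=4N^{-\eta^3/2}$ for large $n$.

For $k\ge2$, let $\sigma_{k,n}\le\infty$ be the round of the $n$th pull of arm $k$, and let $\tau_{k,n}=\min\{\sigma_{k,n},T_n\}$. Apply Lemma~\ref{lem:measure}(c) to $Y=\mathbf 1\{P_t=e_1,\ t\le\sigma_{k,n}\}$ and sum over $t\le T_n$. Since $e_1$ is outside the core of every $\mu^{i,k}$,
\[
T_n^\gamma+B(\Delta_n)\ge\E_0\tau_{k,n}-R_0(T_n)-\xi T_n.
\]
Hence $\E_0\tau_{k,n}\le(c^{1/\gamma}+\xi H+o(1))n^{1/\gamma}$. By Jensen's inequality, as $m\to\infty$,
\begin{equation}\label{eq:scales}
\sum_{k\ge2}\sum_{n\le m}\E_0\tau_{k,n}^{-\gamma}\ge\left(\frac{K-1}{(c^{1/\gamma}+\xi H)^\gamma}-o(1)\right)\ln m.
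\end{equation}

We now bound the same sum from above. The finite $\sigma_{k,n}$ are distinct rounds in which an arm other than $1$ is pulled. So the sum is at most
\[
\sum_{t\le T_m}t^{-\gamma}\,{\Pr}_0(k_t\ne1)+(K-1)\sum_{n\le m}T_n^{-\gamma}.
\]
We have $\sum_{s\le t}\Pr_0(k_s\ne1)\le R_0(t)\le t^\gamma+O(1)$ and $t^{-\gamma}-(t+1)^{-\gamma}\le\gamma t^{-\gamma-1}$. Summation by parts therefore bounds the first term by $\gamma\ln T_m+O(1)=\ln m+O(1)$. The second is at most $\eta\ln m+O(1)$. Comparing with \eqref{eq:scales} gives
\[
\Bigl(\frac{c}{K-1}\Bigr)^{1/\gamma}\ge(1+\eta)^{-1/\gamma}-\xi\eta^{-1/\gamma}.
\]
As $N\to\infty$ we have $\xi\to0$, so $\kappa\ge(\frac{1-\eta}{1+\eta}-o(1))(K-1)\ln N/2$.

\emph{Upper bound.} Run Algorithm~\ref{alg} with $a=(1-\eta)/(K-1)$. Take $N$ so large that $(1+\varepsilon_N)(1-\eta)\le1-\eta/2$. Some arm is active, so $d\le K-1$. By Lemma~\ref{lem:late}, the rounds from $t_1$ to $T$ cost at most
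\[
(1-\eta/2)T^\gamma+Ku_T+O(1)\le T^\gamma+O(\Delta^{-2}\ln(2/\Delta)),
\]
uniformly in $T$. By Lemma~\ref{lem:explore}, the rounds before $t_1$ that are not misses cost $O(\Delta^{-2}\ln(2/\Delta))$. Both error terms are $o(\Delta^{-2/\gamma})$.

In a miss, either the second term of \eqref{eq:miss} is at least $\eta\Delta$, or the first is at least $(1-\eta)\Delta-\theta_t$. For the former case, mark $(k,m)$ if $k$ has a witness and $\bar\mu_{w(k),k}(m)\ge\mu_{w(k),k}+\eta\Delta$. A regular round pulls each arm of $\supp Q$ with probability at least $(1-\gamma)\rho$. So Lemma~\ref{lem:charge} bounds these misses by $O(\Delta^{-2})$.

For the latter case, put $\phi_t=(1-\eta)\Delta\sqrt{2h_t}$ and $\lambda'=\lambda+\sqrt{\ln K}$. Let $Z\ge0$ be a random variable with $\Pr(Z\ge z)=e^{-z^2}$ for $z\ge0$. There are at most $K$ witnesses. By \eqref{eq:hoeffding}, this case occurs in round $t$ with probability at most
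\[
\min\bigl\{1,Ke^{-(\phi_t-\lambda)_+^2}\bigr\}\le e^{-(\phi_t-\lambda')_+^2}=\Pr(\phi_t\le\lambda'+Z).
\]
The sum of these probabilities over $t$ is at most
\[
\E\left[\left(\frac{(\lambda'+Z)^2}{2a(1-\eta)^2\Delta^2}\right)^{1/\gamma}\right].
\]
Letting $\Delta\to0$ and applying Minkowski's inequality, we obtain
\[
\kappa\le\frac{(K-1)(\lambda'+\|Z\|_{2/\gamma})^2}{2(1-\eta)^3}.
\]
When $\ln K=o(\ln N)$, the square is $(1+o(1))\ln N$. Since $\eta$ was arbitrary, the two bounds agree.
\end{proof}

\subsection{Which Instances Are Hard}

Fix $N,K,\gamma$. Call a learner \emph{$\gamma$-efficient} if, for some constant $C$, it has $R(T)\le C(T^\gamma+\Delta^{-2/\gamma})$ for all $T$, all $\Delta$ and all $\Delta$-separated instances. Within this class, our algorithm has the best order of growth on every Bernoulli instance.

\begin{theorem}\label{thm:classes}
Algorithm~\ref{alg} with $a=1/K$ is $\gamma$-efficient. On each fixed instance, as $T\to\infty$, its regret is
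\[
R(T)=\begin{cases}
O(1)&\text{if every arm is active,}\\
O(\ln T)&\text{if some arm is unwanted and none is dormant,}\\
O(T^\gamma)&\text{if some arm is dormant.}
\end{cases}
\]
On each fixed Bernoulli instance, every $\gamma$-efficient learner has regret $\Omega(\ln T)$ in the second case and $\Omega(T^\gamma)$ in the third.
\end{theorem}
\begin{proof}
The claims about the algorithm follow from Theorem~\ref{thm:upper} and Lemma~\ref{lem:late}.

For the lower bounds, let $k$ be an unwanted arm in the second case and a dormant arm in the third. Choose an agent $i$, with $k\in F_i$ if $k$ is dormant. Form $\mu'$ by raising $\mu_{i,k}$ to $\max_j\mu_{i,j}+\epsilon$, and write $R'$ for the regret on $\mu'$. For small $\epsilon>0$, both instances are Bernoulli and $\epsilon$-separated. Core policies for $\mu$ have $p_k=0$, while those for $\mu'$ have $p_k\ge1/N$.

Let $D_\epsilon$ be the Kullback--Leibler divergence from the old reward law of $(i,k)$ to the new one. Under $\mu$, arm $k$ is pulled at most $R(T)$ times in expectation. By the chain rule, the divergence between the two laws of the first $T$ rounds is at most $D_\epsilon R(T)$. The Bretagnolle--Huber inequality \cite[Theorem 14.2]{ls} states that $\mathbb P(E)+\mathbb P'(E^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P,\mathbb P')}$ for every event $E$. Apply it to $\{p_{t,k}>0\}$ and sum over $t$:
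\[
\frac T2e^{-D_\epsilon R(T)}\le R(T)+R'(T)\le2C(T^\gamma+\epsilon^{-2/\gamma}).
\]
A fixed $\epsilon$ gives $R(T)=\Omega(\ln T)$. If $k$ is dormant, the mean moves by only $\epsilon$, so $D_\epsilon=O(\epsilon^2)$. Choose $\epsilon^{-2/\gamma}=T/(16C)$. For large $T$ the right side is at most $T/4$, so $R(T)\ge(\ln2)/D_\epsilon=\Omega(T^\gamma)$.
\end{proof}

\section{Discussion \& Conclusions}

\subsection{Equal Voice and Stability}

The proofs of Theorems~\ref{thm:upper} and~\ref{thm:classes} use the core only through Lemma~\ref{lem:core}. That lemma also holds for the larger set of \emph{procedurally fair} policies of \cite{cbl}, in which each agent spreads mass $1/N$ over their favourite arms. For that target no arm is dormant, since an agent may put their mass on any favourite. The same algorithm then has at most logarithmic regret on every fixed instance. Polynomial regret arises when we also ask that no coalition can do better.

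\subsection{Robustness of the Tradeoff}

Lemma~\ref{lem:core} remains true if blocking requires every member to gain strictly; in part (a), spread the unused mass uniformly over all arms. Dormant arms exist under this definition too. Take three agents and four arms, favoured by $\{1,2\}$, $\{1,3\}$, $\{2,3\}$ and $\{1\}$ respectively. If an unblocked policy uses the fourth arm, its shares sum to less than $2$, and $\beta_2,\beta_3<1$. The first three arms realize every share vector in $[0,1]^3$ with sum $2$, so the grand coalition blocks unless $\beta_1=1$. But then $\beta_2+\beta_3<1$. Each of these shares is at least $\frac13$, so each is below $\frac23$, and $\{2,3\}$ blocks with the third arm. The fourth arm is therefore dormant, and the $\Omega(T^\gamma)$ bound of Theorem~\ref{thm:classes} applies.

\subsection{The Exploration Rate as a Design Choice}

No value of $\gamma$ is best. A smaller value disturbs a true consensus less often, but an agent with a slight preference can then go unrepresented for on the order of $(K\ln N/\Delta^2)^{1/\gamma}$ rounds. Our results show that a designer must choose between these two costs, whichever learning algorithm is used. We have not determined $\kappa(N,K)$ exactly for fixed $N$, or its leading constant when $\ln K$ is comparable to $\ln N$ or larger.

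\end{document}
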